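# A SHORT PROOF OF THE STRONG CONSISTENCY OF THE KERNEL QUANTILE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Kulczycki and Dawidowicz states that the kernel estimator of a uniquely determined quantile is strongly consistent if the observations form an empirically ergodic sequence, the kernel is a probability density, and the smoothing parameter tends to zero. The theorem is proved here in full generality, by comparing the terms of the equation which defines the estimator with a single number. For a positive kernel, the same comparison gives a starting interval for numerical computations.

## 1. Introduction

A quantile is a point at which the distribution function passes a prescribed level, so any estimator of that function leads to an estimator of the quantile. The use of kernel smoothing for this purpose goes back to Nadaraya [6]; see also Azzalini [1]. Kulczycki and Dawidowicz [4, Theorem 2] obtained the strong consistency of the resulting estimator without requiring independent observations, a density of their distribution, or any rate of decay of the smoothing parameter. Their argument first treats an iterated limit in the sample size and the smoothing parameter. The two limits are then merged by means of Stieltjes integration by parts and the Glivenko–Cantelli theorem.

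A shorter route can be assembled from standard results. Slutsky's lemma [8, Lemma 2.8] gives the weak convergence of the smoothed empirical distributions, and a second lemma [8, Lemma 21.2] transfers weak convergence to quantiles. The work is then done in the proofs of these two lemmas.

The proof given below does not pass through the convergence of the smoothed distributions, so no transfer to quantiles is needed. One elementary inequality is applied at the estimator itself, where the smoothed distribution function is known exactly. Beyond the definitions, only the monotonicity of distribution functions, their limits at infinity, and the countability of their jumps are used.

Inequalities of this type are classical. They underlie the proof of Slutsky's lemma in Cramér [3, Section 20.6], as well as Makarov's bounds for the distribution of a sum [5]. Examining the distribution function on both sides of the quantile is likewise the usual device for sample quantiles [7, Section 2.3.1]. The contribution of this paper is only to combine these two ideas into a single step. For the related question of estimating a continuous distribution function with a data-driven smoothing parameter, see [2].

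## 2. Kernel estimators

### 2.1. Kernel estimator of distribution function

Let $X_1,X_2,\ldots$ be real random variables on a probability space $(\Omega,\Sigma,P)$, with realizations $x_1,x_2,\ldots$ The empirical distribution function of the first $m$ of them is

$$F_m(a)=\frac1m\,\#\{i\le m:\ x_i\le a\}. \tag{1}$$

By a *kernel* is meant any measurable function $K:\mathbb R\to[0,\infty)$ with integral $1$. Its primitive

$$I(x)=\int_{-\infty}^x K(y)\,dy \tag{2}$$

is continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Given a smoothing parameter $h_m>0$, the kernel estimator of the distribution function is

$$\hat F_m(x)=\frac1m\sum_{i=1}^m I\!\left(\frac{x-x_i}{h_m}\right). \tag{3}$$

**Lemma 1.** *Let $a,x\in\mathbb R$ and $u=I\big((x-a)/h_m\big)$. Then*

$$u\,F_m(a)\ \le\ \hat F_m(x)\ \le\ F_m(a)+u. \tag{4}$$

*Proof.* In the sum (3), the $mF_m(a)$ terms with $x_i\le a$ lie in $[u,1]$, and the remaining terms lie in $[0,u]$. ∎

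### 2.2. Kernel estimator of quantile

Let $F$ be a distribution function. As in [4], the sequence $\{X_i\}$ is called *empirically ergodic* with the limit $F$ if, for each continuity point $a$ of $F$,

$$\lim_{m\to\infty}F_m(a)=F(a)\quad\text{with probability }1. \tag{5}$$

The exceptional event may depend on $a$.

Fix $r\in(0,1)$. A number $q$ is a *quantile of order $r$* of $F$ if $F(q-)\le r\le F(q)$. When $q$ is the only such number,

$$F(a)<r\ \text{ for } a<q,\qquad F(a)>r\ \text{ for } a>q. \tag{6}$$

Indeed, the weak inequalities follow from monotonicity, and $F(a)=r$ would make $a$ a second quantile. For the same reason, (6) also holds if the quantile is understood as the unique solution of $F(q)=r$.

The *kernel estimator of the quantile* is a solution $\hat q_m$ of the equation

$$\hat F_m(\hat q_m)=r. \tag{7}$$

A solution exists, because $\hat F_m$ is continuous and has limits $0$ and $1$. It is unique when $K>0$, as is assumed in [4]. Otherwise any solution may be taken.

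**Theorem 1** (Kulczycki and Dawidowicz). *Suppose that $\{X_i\}$ is empirically ergodic with the limit $F$, and that $F$ has exactly one quantile $q$ of order $r\in(0,1)$. Then, for any kernel $K$ and any positive smoothing parameters $h_m\to0$,*

$$\lim_{m\to\infty}\hat q_m=q\quad\text{with probability }1. \tag{8}$$

*Proof.* Fix a continuity point $a$ of $F$ and a realization for which $F_m(a)\to F(a)$. Put $u_m=I\big((\hat q_m-a)/h_m\big)$. At $x=\hat q_m$, inequality (4) reads

$$u_m F_m(a)\ \le\ r\ \le\ F_m(a)+u_m. \tag{9}$$

If $\limsup\hat q_m>a$, then $h_m\to0$ forces $u_m\to1$ along a subsequence, and (9) gives $F(a)\le r$. If $\liminf\hat q_m<a$, then likewise $u_m\to0$ along a subsequence, and (9) gives $r\le F(a)$. By (6), the first case is impossible for $a>q$, and the second for $a<q$. Hence, for each continuity point $a$, with probability $1$,

$$\limsup_{m\to\infty}\hat q_m\le a\ \text{ if } a>q,\qquad \liminf_{m\to\infty}\hat q_m\ge a\ \text{ if } a<q.$$

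Since $F$ has at most countably many jumps, $a$ can be made to approach $q$ from each side along a sequence of continuity points. Only countably many null events are thereby discarded, and (8) follows. ∎

Consistency in probability follows whenever $\hat q_m$ is chosen measurably. This is the case for the unique, or more generally the smallest, solution of (7), for which $\{\hat q_m\le x\}=\{\hat F_m(x)\ge r\}$.

The strong consistency of $\hat F_m(x)$ at a continuity point $x$ of $F$ [4, Theorem 1] was not needed above, but it too can be read from (4). Under (5) and $h_m\to0$, that inequality gives, with probability $1$, $\liminf\hat F_m(x)\ge F(a)$ for each continuity point $a<x$, and $\limsup\hat F_m(x)\le F(a)$ for each continuity point $a>x$. It remains to let $a$ approach $x$ along two sequences.

Avoiding the Glivenko–Cantelli theorem has a further advantage. The uniform convergence of $F_m$ to $F$, invoked in formula (35) of [4], need not follow from (5) when $F$ has jumps. For example, the sequence $X_i=1/i$ is empirically ergodic with the limit concentrated at $0$, yet $F_m(0)=0$ for all $m$ while $F(0)=1$. The proof above covers such limits, so the theorem holds in the full generality stated in [4].

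## 3. Consequences for numerical computations

Inequality (9) holds for every finite sample and every real $a$, and can therefore be used to locate the root of (7). Assume that $K>0$, so that $I$ has an increasing inverse on $(0,1)$. Let $x_{(1)}\le\dots\le x_{(m)}$ be the ordered sample, and choose integers $j,k$ with $0\le j<mr<k\le m$. Then

$$x_{(j+1)}+h_m\,I^{-1}\!\left(r-\frac jm\right)\ \le\ \hat q_m\ \le\ x_{(k)}+h_m\,I^{-1}\!\left(\frac{mr}{k}\right). \tag{10}$$

For the upper bound, take $a=x_{(k)}$ in (9). Then $F_m(a)\ge k/m$, so $u_m\le mr/k$. For the lower bound, take $a<x_{(j+1)}$. Then $F_m(a)\le j/m$, so $u_m\ge r-j/m$, and one lets $a$ increase to $x_{(j+1)}$.

The estimator can thus be computed by bisection of the interval (10). For the logistic kernel recommended in [4], the endpoints are explicit, since $I^{-1}(p)=\log\big(p/(1-p)\big)$.

Finally, the proof of Theorem 1 treats one realization at a time. It therefore applies unchanged to a positive smoothing parameter calculated from the sample, provided that $h_m\to0$ with probability $1$.
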